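\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\STF}{\textsf{STF}}
\newcommand{\CMA}{\textsf{CMA}}
\newcommand{\Good}{\textsf{Good}}
\newcommand{\Bad}{\textsf{Bad}}
\newcommand{\Cost}{\textsf{Cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\pf}{\noindent\textsc{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{The Price of Mobility in Minimizing\\ the Maximum Age-of-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of updates to $N$ mobile users when an adversary controls the channels and the movements, and no cell ever holds more than $d\ge2$ users. The cost is the maximum Age-of-Information, summed over time. Without channel state information, the known competitive ratio is $2N$, which grows with the population of the whole network. We show that no deterministic policy has a ratio below $N$, even for $d=2$. In contrast, the optimal ratio of a randomized policy against an oblivious adversary is $\Theta(d+\sqrt{d\ln N})$. Static users have ratio $\Theta(d)$, so in this setting mobility costs only a constant factor precisely when $d=\Omega(\ln N)$. The bound is attained by a distributed policy that knows neither $N$ nor $d$, and it extends to time-varying conflict graphs of degree less than $d$. The same policy is order-optimal against an adversary that reacts to past transmissions, where the ratio is $\Theta(d\ln(eN/d))$. It is also order-optimal when the current channel states are known. The ratio is then $\Theta(\min\{d+\ln\ln N,\ \ln N/\ln\ln N\})$ against an oblivious adversary and $\Theta(\ln N)$ against an adaptive one.
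\end{abstract}

\section{Introduction}
A network that supplies mobile users with status updates should leave none of them with stale information. This goal is measured by the largest \emph{Age-of-Information} (AoI) among the users. Bhattacharjee and Sinha \cite{BS} asked how well it can be met with no statistical assumptions on channels or mobility. They proved that the greedy Cellular Max-Age policy (\CMA) is $2N$-competitive for $N$ users, and that every online policy has competitive ratio $\Omega(N/\ln N)$.

Their lower bound, however, places all users in one cell, and nobody moves. In a large network, the number $d$ of users sharing a base station is far smaller than $N$, and for static users a ratio of $O(d)$ is easy to obtain. The effect of mobility was thus left open: \emph{when users move, is the achievable freshness governed by the load of a cell or by the size of the network?} We answer this question, up to absolute constants, for all $N$ and $d$.

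The adversarial AoI model originates in \cite{BBS}, which treats the average age in one cell, and is developed further in \cite{SB}. Mandal, Bhattacharjee and Sinha \cite{MBS} add channel state information at the transmitter (CSIT) and bound the ratio for the average age of two or three static users. Randomized scheduling against a jammer with a limited budget is studied in \cite{BU}, and the maximum age over stochastic channels in \cite{SSJ}. To our knowledge, no ratio sublinear in $N$ was known for the maximum age of mobile users, with or without CSIT.

\step{Contributions}
Table \ref{tab} summarizes the results. The main one is that, without CSIT, the optimal randomized ratio against an oblivious adversary is $\Theta(d+\sqrt{d\ln N})$ (Theorems \ref{thm:main} and \ref{thm:lb}). For cells of bounded occupancy, this replaces $2N$ by $\Theta(\sqrt{\ln N})$. Randomization is necessary, since every deterministic policy has ratio at least $N$. The case $d=N$ also closes the logarithmic gap in \cite{BS}. A single distributed policy, with no parameter to tune, attains all four randomized bounds for mobile users. The constants in its analysis are large, and we have not optimized them.

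\begin{table}[t]
\centering
\caption{Optimal competitive ratios for the maximum AoI with $N$ users and at most $d\ge2$ users per cell. The $O(N)$ upper bound is from \cite{BS}. All other bounds are proved here.}\label{tab}
\medskip\small
\begin{tabular}{llccc}
\toprule
& & & \multicolumn{2}{c}{\textbf{Randomized}}\\
\cmidrule(lr){4-5}
\textbf{Mobility}&\textbf{CSIT}&\textbf{Deterministic}&Adaptive adversary&Oblivious adversary\\
\midrule
No&No&$\Theta(d)$&$\Theta(d)$&$\Theta(d)$\\[2pt]
Yes&No&$\Theta(N)$&$\Theta\big(d\ln\frac{eN}{d}\big)$&$\Theta\big(d+\sqrt{d\ln N}\big)$\\[2pt]
Yes&Yes&$\Theta(\ln N)$&$\Theta(\ln N)$&$\Theta\big(\min\{d+\ln\ln N,\frac{\ln N}{\ln\ln N}\}\big)$\\
\bottomrule
\end{tabular}
\end{table}

The square root has a short explanation. Call a period in which the offline optimum serves everybody a \emph{round}. Our policy first redraws random priorities in every slot and then freezes them. A user can survive $r$ rounds of frozen priorities only if $r$ other stale users form a chain of blockers. Each of these must also have missed $r$ chances while the priorities were being redrawn. The resulting probability $e^{-\Omega(r^2/d)}$ beats a union bound over the network once $r$ is of order $d+\sqrt{d\ln N}$. The policy cannot observe the rounds, whose lengths vary arbitrarily, so it runs this scheme on all time scales at once.

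Several ingredients come from other areas. Scheduling the local minima of random labels is Luby's rule \cite{Luby}. A random phase followed by a finishing phase resembles the shattering method \cite{BEPS}, and counting chains of random ranks is a delay-sequence argument \cite{LMRR}. With CSIT, the frozen phase is the \textsf{Ranking} algorithm \cite{KVV}. We analyze it by iterating the threshold argument of \cite{DJK} and by a witness tree, as in \cite{Vocking}. The doubly exponential survival probability behind the $\ln\ln N$ term appears, for pairs, in online correlated selection \cite{OCS}. The converse uses card guessing with partial feedback \cite{DG,DGHS}.

\section{System Model}
We use the model of \cite{BS}, with the cell occupancy as an explicit parameter. There are $N$ users and $M$ disjoint cells, each with one base station (BS). In each slot $t=0,\dots,T-1$, the users are placed in the cells arbitrarily, with at most $d$ users per cell. Throughout, $2\le d\le N\le Md$. Taking $d=N$ removes the restriction.

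In each slot, the channel of each user is \Good{} or \Bad, and each BS may transmit a fresh packet to one user in its cell. That user is \emph{served} if its channel is \Good. The BS learns the outcome of its transmission. Unless we assume CSIT, it learns nothing else about the channels. With CSIT, it sees the current states in its cell before transmitting.

Our policy requires only that the BSs know the slot number, and that a user's age and one random label accompany the user when it changes cells. The lower bounds hold even for centralized policies.

\step{Cost Metric}
Ages are read at the start of a slot. Thus $h_i(0)=1$, and $h_i(t+1)$ equals $1$ if user $i$ is served in slot $t$ and $h_i(t)+1$ otherwise. The cost is
\[
\Cost=\sum_{t=0}^{T-1}C(t),\qquad C(t)=\max_i h_i(t).
\]

\step{Performance index}
An input $\sigma$ is a finite sequence of placements and channel states. We write \OPT{} both for an optimal offline schedule and for its cost. The competitive ratio of a possibly randomized online policy $\mathcal A$ is
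\[
\eta^{\mathcal A}=\sup_\sigma\frac{\E[\Cost^{\mathcal A}(\sigma)]}{\OPT(\sigma)}.
\]
Here the adversary is \emph{oblivious}: it knows the policy, but not its random choices. This is the setting of the lower bound in \cite{BS}, which uses Yao's principle.

An \emph{adaptive} adversary fixes $T$ and chooses the input of slot $t$ after seeing everything that happened before slot $t$. We write $\eta^{\mathcal A}_{\rm ad}$ for the supremum of $\E[\Cost^{\mathcal A}]/\E[\OPT]$ over such adversaries. Clearly $\eta^{\mathcal A}_{\rm ad}\ge\eta^{\mathcal A}\ge1$, and the two ratios agree for deterministic policies. All implied constants below are absolute.

\section{Achievability}
For $j\ge1$, the \emph{blocks of scale $j$} are the intervals $[a3^j,(a+1)3^j)$, $a=0,1,\dots$. Let $B^-$ be the block of the same scale just before $B$. User $i$ is \emph{late for} a block $B$ of scale $j$ at slot $t\in B$ if
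\begin{equation}\label{eq:late}
h_i(t)>3^j+(t\bmod 3^j).
\end{equation}
Equivalently, $B^-$ exists and $i$ has not been served from the first slot of $B^-$ through slot $t-1$. In particular, the set of users late for $B$ can only shrink during $B$. The \emph{level} of $i$ at slot $t$ is the largest $j\ge1$ satisfying \eqref{eq:late}, or $0$ if there is none. The right side of \eqref{eq:late} increases with $j$, so a user has level at least $j$ exactly when it is late for the current block of scale $j$.

Let $X_{i,t}$ and $Y_{i,B}$ be independent uniform variables on $[0,1]$, indexed by users, slots and blocks. They can be drawn when first needed. Our policy is as follows.

\begin{quote}
\textsf{Shuffle-then-Freeze} (\STF). Suppose that user $i$ has level $j\ge1$ and that $t$ lies in the last two thirds of a block $B$ of scale $j$. Then the label of $i$ at slot $t$ is $Y_{i,B}$. In all other cases it is $X_{i,t}$. Users are ordered by decreasing level, and within a level by increasing label. Each BS transmits to the first user of its cell in this order. With CSIT, it transmits to the first user with a \Good{} channel.
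\end{quote}

The first theorem also covers interference between cells. In the \emph{conflict graph model}, the input specifies for each slot a graph on the users of maximum degree less than $d$, and any independent set may be scheduled. \STF{} then schedules each user that precedes all its neighbors. Cells correspond to disjoint cliques.

\begin{theorem}\label{thm:main}
Without CSIT, $\eta^{\STF}=O(d+\sqrt{d\ln N})$. The same bound holds in the conflict graph model.
\end{theorem}

\pf Fix the input and the schedule \OPT.

\step{A lower bound on the cost of \OPT}
Partition the horizon from left to right into \emph{rounds}. A round ends as soon as \OPT{} has served every user within it. Only the last round may be incomplete. Let $g_1,g_2,\dots$ be the lengths of the rounds, and let $g(t)$ be the length of the round containing $t$. In each round, some user is not served by \OPT{} before the last slot. Hence
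\begin{equation}\label{eq:opt}
\OPT\ge\sum_k\frac{g_k(g_k+1)}2\ge\max\Big\{T,\ \frac12\sum_t g(t)\Big\}.
\end{equation}
For each user and each complete round, fix a slot of the round in which \OPT{} serves the user. We call it the user's \emph{chance} in that round. The user's channel is \Good{} at its chance, and users with chances in the same slot are not neighbors in that slot.

\step{Large ages come from critical blocks}
Let $B\subseteq[0,T)$ be a block of scale $j$. Call $B$ \emph{free} if no user has level above $j$ at its first slot. This then remains true throughout $B$, because $B$ lies inside one block of each larger scale. Say that $B$ \emph{fails} if some user is late for $B$ at the first slot of its last third. Call $B$ \emph{critical} if it is free and fails. We claim that, on every sample path,
\begin{equation}\label{eq:cover}
\Cost^{\STF}\le18T+90\sum_{B\text{ critical}}|B|^2.
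\end{equation}

Call a block \emph{overdue} if some user is late for it at its first slot. Let $K$ be overdue of scale $m\ge2$. Put $I=K^-$, and let $J$ be the last third of $I$. Some user is not served during $I\supseteq J^-\cup J$, so $J$ fails. If $J$ is not free, some user has level at least $m$ at the first slot of $J$, so $I$ fails. If $I$ is not free either, the block of scale $m+1$ containing $I$ is overdue. Thus one of the following holds:
\begin{itemize}
\item a critical block of length at least $3^{m-1}$ ends immediately before $K$;
\item an overdue block of scale $m+1$ starts before $K$, by at most $3^{m+1}$ slots.
\end{itemize}

Now let $j$ be the highest level at slot $t$, so that $C(t)<2\cdot3^{j+1}$. If $j\le1$, then $C(t)<18$. Otherwise the block of scale $j$ containing $t$ is overdue, and we apply the above alternative repeatedly. An overdue block of scale $m$ starts no earlier than slot $3^m$, so the process stops at some scale $m\ge j$ with a critical block $B$. We have $C(t)\le18|B|$, and the distance from the first slot after $B$ to $t$ is less than $3^j+\dots+3^m<5|B|$. Each critical block therefore accounts for at most $5|B|$ slots, each of cost at most $18|B|$. This proves \eqref{eq:cover}.

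\step{Blocks with few rounds are paid for by \OPT}
Count the rounds contained in the first third of $B\subseteq[0,T)$ and those contained in its second third. Let $r(B)$ be the smaller count. All these rounds are complete. We claim that, for every integer $r\ge0$,
\begin{equation}\label{eq:few}
\sum_{B:\,r(B)\le r}|B|^2\le108(r+2)\,\OPT.
\end{equation}
If $r(B)\le r$, one third of $B$ meets at most $r+2$ rounds. Rounds shorter than $|B|/(6(r+2))$ cover at most half of that third. Thus at least $|B|/6$ slots $t\in B$ satisfy $|B|\le6(r+2)g(t)$. Each slot lies in one block of each scale, so the left side of \eqref{eq:few} is at most
\[
6\sum_t\ \sum_{j:\,3^j\le6(r+2)g(t)}3^j\le54(r+2)\sum_tg(t).
\]
Now \eqref{eq:opt} gives \eqref{eq:few}.

Suppose that, for some integer $R\ge1$ and all inputs,
\begin{equation}\label{eq:tail}
\PP(B\text{ is critical})\le2^{R-r(B)}\qquad\text{whenever }r(B)>R.
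\end{equation}
By \eqref{eq:few}, the expected sum in \eqref{eq:cover} is then at most
\[
\sum_{s\ge0}2^{-s}\cdot108(R+s+2)\,\OPT=216(R+3)\,\OPT.
\]
Hence \eqref{eq:tail} implies $\eta^{\STF}=O(R)$. Everything so far is also valid with CSIT.

\step{Blocks with many rounds are rarely critical}
Let $B$ have scale $j$ and $r=r(B)\ge1$. Fix $r$ rounds in each of its first two thirds, and number those of the second third $1,\dots,r$ in time order. Suppose that $B$ is critical. Whenever a user late for $B$ is not served at one of its chances, some neighbor precedes it. Since $B$ is free, both have level exactly $j$. The neighbor is therefore also late for $B$, and has a smaller label.

Let $i_0$ be late at the start of the last third. At its chance in round $r$, it is preceded by a late neighbor $i_1$. Then $i_1$ was not served at its own chance in round $r-1$, where it was preceded by a late neighbor $i_2$. Continuing gives users $i_0,\dots,i_r$ with three properties.
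\begin{enumerate}
\item[(a)] For $0\le a<r$, user $i_{a+1}$ is a neighbor of $i_a$ at the chance of $i_a$ in round $r-a$.
\item[(b)] $Y_{i_0,B}>Y_{i_1,B}>\dots>Y_{i_r,B}$. In particular, the users are distinct.
\item[(c)] At each of its $r$ chances in the first third, each $i_a$ has a neighbor with a smaller $X$-value.
\end{enumerate}
Property (c) holds because each $i_a$ is still late in the second third.

Property (a) depends only on the input, and at most $Nd^r$ sequences satisfy it. Fix one consisting of distinct users. Then (b) has probability $1/(r+1)!$ and is independent of (c), which involves only the $X$-values.

Let $W_t$ be the set of users of the sequence for which slot $t$ is one of the chances in (c). Then $\sum_t|W_t|=r(r+1)$. We show that the requirement of (c) in slot $t$ has probability at most $2^{-|W_t|/d}$. In the cellular model, the users of $W_t$ are in different cells, so this probability is at most $(1-1/d)^{|W_t|}\le2^{-|W_t|/d}$.

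For conflict graphs we use Finner's inequality \cite{Finner}: if $f_i\ge0$ are functions of independent variables, and each variable enters at most $d$ of them, then $\E\prod_if_i\le\prod_i(\E f_i^d)^{1/d}$. The set $W_t$ is independent in the graph. Given the $X$-values outside $W_t$, the probability in question is therefore $\prod_{i\in W_t}f_i$, where $f_i$ is the maximum of $1-X_{v,t}$ over the neighbors $v$ of $i$, or $0$ if there are none. If $i$ has $m<d$ neighbors, then $\E f_i^d=m/(m+d)\le1/2$. This gives the same bound.

Different slots use independent $X$-values, and so
\[
\PP(B\text{ is critical})\le\frac{Nd^r}{(r+1)!}\,2^{-r(r+1)/d}\le\Big(\frac{ed}{r}\Big)^rN2^{-r^2/d}.
\]
This is at most $2^{-r}$ for $r\ge R:=\lceil2ed+\sqrt{d\log_2N}\rceil$. Thus \eqref{eq:tail} holds. \done

The rest of the paper concerns the cellular model. We next show that the dependence on $N$ remains logarithmic when the adversary reacts to the policy.

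\begin{theorem}\label{thm:ad}
Without CSIT, $\eta^{\STF}_{\rm ad}=O(d\ln(eN/d))$.
\end{theorem}

\pf In this proof only, end a round as soon as every user has had a \Good{} channel within it. The ends of rounds are now stopping times. Inequalities \eqref{eq:opt}--\eqref{eq:few} still hold on every sample path, with the same proofs.

Call a free block \emph{crowded} if more than $d$ users are late for it at the start of its second third. In the second third of a free block, the late user with the smallest label is scheduled until it is served. Each round there removes a late user, as long as one exists. Hence a critical block is crowded or has $r(B)<d$. By \eqref{eq:cover} and \eqref{eq:few}, it remains to bound the contribution of crowded blocks.

Group the rounds into consecutive \emph{epochs} of $n=\lceil d\ln(8N/d)\rceil$ rounds, the last epoch possibly being incomplete. Let $Q$ be the first third of a free block $B$. During $Q$, a late user with a \Good{} channel is served with probability at least $1/d$, given the past. Also $N(1-1/d)^n\le d/8$. Consider an epoch starting in $Q$, and condition on the history before it. By Markov's inequality, the probability that it is completed within $Q$ and leaves more than $d$ late users is at most $1/8$.

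If $B$ is crowded, number the epochs meeting $Q$ backwards in time as $x=0,1,\dots$. For some $x$, the epoch $P$ with that number satisfies
\begin{equation}\label{eq:epoch}
|P\cap Q|\ge2^{-x-1}|Q|.
\end{equation}
Charge $|B|^2$ to the pair $(P,x)$.

Now fix $x$, and condition on the history through the end of an epoch $P$. This determines the blocks satisfying \eqref{eq:epoch}, and which of them are free. Their first thirds have length at most $2^{x+1}|P|$, and those of one scale are disjoint. Summing over these blocks,
\[
\sum|B|^2\le9\cdot2^{x+1}\sum|Q|\,|P\cap Q|\le54\cdot4^x|P|^2.
\]
For $x\ge2$, such a block is charged to $(P,x)$ only if each of the next $x-1$ epochs is completed within $Q$ and leaves more than $d$ late users. Its conditional probability of being charged is thus at most $8^{1-x}$, a bound that is trivial for $x\le1$. Sum over $x$ and $P$. Since $\sum_P|P|^2\le n\sum_kg_k^2\le2n\,\OPT$, we obtain
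\[
\E\sum_{B\text{ crowded}}|B|^2\le864\,\E\sum_P|P|^2\le1728\,n\,\E[\OPT].
\]
This proves the theorem. \done

With CSIT, a user that blocks another user is itself served. This leads to smaller ratios.

\begin{theorem}\label{thm:csit}
With CSIT and $N\ge16$,
\[
\eta^{\STF}=O\Big(\min\Big\{d+\ln\ln N,\ \frac{\ln N}{\ln\ln N}\Big\}\Big)
\qquad\text{and}\qquad\eta^{\STF}_{\rm ad}=O(\ln N).
\]
\end{theorem}

\pf We use the rounds and chances of Theorem \ref{thm:main}. Fix a block $B$, and fix $r=r(B)$ consecutive rounds in its second third, numbered $1,\dots,r$. Condition on the history before that third, and assume that $B$ is free. Let $U$ be the set of users then late for $B$. Their labels $Y_i=Y_{i,B}$ have not yet been used, so they are independent and uniform.

A user of $U$ is \emph{waiting} until it is served. In the second third, each BS serves the waiting \Good{} user of smallest label in its cell, if there is one. Say that a user \emph{survives} round $\rho$ if it is waiting at the end of that round, and that all of $U$ survives round $0$. If $B$ fails, some user survives round $r$.

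If $i$ survives round $\rho\ge1$, let $b(i,\rho)$ be the user served in the cell of $i$ at its chance in that round. This \emph{blocker} has a smaller label than $i$, survives round $\rho-1$, and stops waiting in round $\rho$. Distinct chances occupy distinct slot--cell pairs, and a user stops waiting only once. Hence $b$ is injective.

In particular, each round at least halves the number of waiting users, whatever the input and the labels. No block with $r(B)>\log_2N$ is therefore critical. By \eqref{eq:cover} and \eqref{eq:few}, the cost is $O(\ln N)\,\OPT$ on every sample path. This proves the adaptive bound. For an oblivious adversary, we verify \eqref{eq:tail} in two ways.

\step{The bound $O(\ln N/\ln\ln N)$}
Let $F_\rho(y)$ be the expected number of survivors of round $\rho$ with label at most $y$. Then $F_0(y)\le Ny$. Fix $\rho\ge1$. For $i\in U$, let $\theta_i$ be the smallest label of a waiting \Good{} user in the cell of $i$ at its chance in round $\rho$, or $\infty$ if there is none. Let $\theta_i'$ be the same quantity when the process starts from $U\setminus\{i\}$. It is independent of $Y_i$.

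The waiting set of the original process always contains that of the modified one. Indeed, if the original process serves a user that is waiting in both, the modified process serves it too. Hence $\theta_i\le\theta_i'$. Moreover, if $i$ survives round $\rho$, the two processes serve the same waiting users through that round, and $\theta_i'<Y_i$. Consequently,
\[
F_\rho(y)\le\sum_{i\in U}\int_0^y\PP(\theta_i'<z)\,dz\le\int_0^y\sum_{i\in U}\PP(\theta_i<z)\,dz\le\int_0^yF_{\rho-1}(z)\,dz.
\]
The last step holds because the finite $\theta_i$ are labels of distinct survivors of round $\rho-1$. It follows that $F_r(1)\le N/(r+1)!$. Thus \eqref{eq:tail} holds for the least $R$ with $(R+1)!\ge N$, which is $O(\ln N/\ln\ln N)$.

\step{The bound $O(d+\ln\ln N)$}
Let $k=6d$ and $r=k+\ell$ with $\ell\ge0$. Suppose that $i_0$ survives round $r$. Put $V_r=\{i_0\}$ and
\[
V_{\rho-1}=V_\rho\cup\{b(i,\rho):i\in V_\rho\},\qquad\rho=r,\dots,k+1.
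\]
Each union is disjoint and $b$ is injective, so $V_k$ consists of $2^\ell$ survivors of round $k$. From each $i\in V_k$, follow the chain $i,\ b(i,k),\ b(b(i,k),k-1),\dots$ down to round $1$. It has $k+1$ users with decreasing labels. These $2^\ell$ chains are disjoint. Users at the same position differ by injectivity. Users at different positions cannot stop waiting in the same round, and those in $V_k$ are still waiting after round $k$.

The whole structure is specified by $i_0$ and by choosing each blocker among the users of a known cell at a known slot. There are thus at most $Nd^{(k+1)2^\ell}$ candidates, and
\[
\PP(B\text{ is critical})\le N\Big(\frac{d^{k+1}}{(k+1)!}\Big)^{2^\ell}\le N2^{-2^\ell}.
\]
Take $R=6d+\lceil\log_2\log_2N\rceil$. For $r=R+s$ we have $2^\ell\ge2^s\log_2N\ge\log_2N+s$, which gives \eqref{eq:tail}. \done

The remaining upper bounds in Table \ref{tab} concern \CMA. Under this policy, each BS transmits to the oldest user in its cell, with ties broken in a fixed order. With CSIT, it transmits to the oldest \Good{} user, as in \cite{MBS}.

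\begin{theorem}\label{thm:cma}
For static users without CSIT, $\eta^{\CMA}\le2d+1$. For mobile users with CSIT, $\eta^{\CMA}\le2\lfloor\log_2N\rfloor+3$.
\end{theorem}

\pf We use the summation from \cite{BS}. Suppose that a policy serves everybody within any $R$ consecutive complete rounds. At the $a$th slot of round $k$, its maximum age is at most $a+g_{k-1}+\dots+g_{k-R}$, where $g_m=0$ for $m\le0$. Since $\sum_kg_kg_{k-m}\le\sum_kg_k^2$, inequality \eqref{eq:opt} bounds its ratio by $2R+1$.

Consider the users not yet served since the start of the $R$ rounds. They are older than all other users. In the static case, each round removes the oldest of them from every cell that contains one, so $R=d$ suffices. With CSIT, the injection into blockers from the previous proof shows that each round at least halves their number. Thus $R=\lfloor\log_2N\rfloor+1$ suffices. \done

\section{Converse}
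\begin{theorem}\label{thm:lb}
Without CSIT, every randomized online policy $\mathcal A$ satisfies
\[
\eta^{\mathcal A}\ge\frac{d+\sqrt{d\ln N}}{320},
\]
and every deterministic one satisfies $\eta^{\mathcal A}\ge N$. Both bounds hold for a fixed periodic mobility pattern known to the policy. For static users, $d$ of whom share a cell, every randomized policy satisfies $\eta^{\mathcal A}\ge d/160$.
\end{theorem}

\pf We begin with a reduction used throughout this section.

\step{From an unserved user to the competitive ratio}
Our inputs have $k+1$ stretches of $g$ slots in which all channels are \Bad. They are separated by $k$ \emph{bursts}, in each of which an offline schedule can serve every user. Each burst has length $L$, independent of $g$. Hence $\OPT\le(k+1)(g+2L+1)^2/2$. A policy that leaves some user unserved throughout pays at least $(k+1)^2g^2/2$.

Suppose that, for every $g$ and every deterministic policy, our random input leaves some user unserved with probability at least $q$. Averaging over the random choices of $\mathcal A$ and letting $g\to\infty$ gives
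\begin{equation}\label{eq:burst}
\eta^{\mathcal A}\ge q(k+1).
\end{equation}
If the input is constructed adaptively, the same bound holds for $\eta^{\mathcal A}_{\rm ad}$. We may assume that BS~1 never idles, since it can transmit and ignore the outcome.

In this proof, a burst is a sequence of \emph{steps}. In a step, a chosen set of $d$ users occupies cell 1, one of them has a \Good{} channel, and all other channels are \Bad. The remaining users fit in the other cells because $N\le Md$. To make the mobility fixed and periodic, stretch each step into $\binom Nd$ slots in which cell 1 hosts all $d$-sets in a fixed order. The step takes place when its set appears, and all channels are \Bad{} in the other slots.

\step{Deterministic policies}
In each burst, while at least two users have not yet had a \Good{} channel, take a step with two of them in cell 1. Give the \Good{} channel to one of the two that the policy does not schedule. Finally, give the last user a \Good{} channel. The policy serves at most one user per burst. Thus \eqref{eq:burst} applies with $k=N-1$ and $q=1$.

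\step{A random pass}
A \emph{pass} over a set of $w\ge d$ users gives each of them one \Good{} channel, in two stages.
\begin{enumerate}
\item \emph{Elimination.} While more than $d$ users remain, take a step with the $d$ remaining users of lowest index. Give the \Good{} channel to a uniformly random one of them, and remove that user.
\item \emph{Final.} Take $d$ steps with the last $d$ users, giving them the \Good{} channel in a uniformly random order.
\end{enumerate}
Call an elimination step a \emph{hit} if the policy's transmission succeeds. Given all earlier steps, a hit has probability exactly $1/d$.

We claim that, given all earlier steps, the expected number $\E Z$ of successes in a final is at most $20$. A final is the game of guessing a shuffled deck with yes/no feedback \cite{DG}. We give a short proof by a switching argument of the kind used in \cite{DGHS}.

Suppose that the policy picks user $i$ at step $s$ of the final, after $n$ failed attempts on $i$ and $c$ successes in total. Take an order consistent with these outcomes that has $i$ in position $s$. Swap position $s$ with any position outside those $n+c$ steps, allowing $s$ itself. The new order is still consistent, and the position of $i$ in it identifies the swap. So the step succeeds with probability at most $1/(d-n-c)$.

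Steps with $n,c\le d/4$ therefore contribute at most $2$ expected successes. At most $3$ successes have $n>d/4$, since they concern different users. Finally, the number of successes with $c\le d/4$ is $\min\{Z,\lfloor d/4\rfloor+1\}\ge Z/4$. Hence $\E Z\le4(2+3)=20$.

\step{Randomized policies}
Let $\max\{d,40k\}\le w\le N$, and form $G=\lfloor N/w\rfloor$ disjoint groups of $w$ users. Each burst makes an independent pass over every group, and gives each leftover user a \Good{} channel in a separate step. Call a group \emph{lucky} if none of its $k$ passes has a hit. The hit indicators are independent, so the groups are lucky independently, each with probability
\[
p=(1-1/d)^{k(w-d)}\ge4^{-k(w-d)/d}.
\]

Condition on all hit indicators. Each final still has at most $20$ expected successes. Indeed, the earlier indicators belong to its past, and the later ones are independent of everything up to its end. If a lucky group exists, the first one thus receives at most $20k\le w/2$ packets in expectation. By Markov's inequality, it contains an unserved user with probability at least $1/2$. Whenever $Gp\ge1$, we may therefore use \eqref{eq:burst} with $q=(1-1/e)/2>1/4$.

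First take $w=d$ and $k=\lfloor d/40\rfloor$. Then $p=1$, and $\eta^{\mathcal A}\ge d/160$. This choice needs only one group, which can stay in cell 1 while the other users receive their \Good{} channels in their own cells. It thus also proves the static bound.

Next suppose that $d\le\ln N$ and $N\ge30$. Take $k=\lfloor\sqrt{d\ln N}/20\rfloor$ and $w=d+40k\le3\ln N$. Then
\[
p\ge4^{-40k^2/d}\ge N^{-1/7},\qquad G\ge\frac{N}{3\ln N}-1\ge N^{1/7}.
\]
Hence $\eta^{\mathcal A}\ge\sqrt{d\ln N}/80$. In the remaining cases, $\sqrt{d\ln N}\le\max\{d,4\}$. So $\eta^{\mathcal A}\ge\max\{d,\sqrt{d\ln N}\}/160$ always holds. \done

\begin{theorem}\label{thm:lbad}
Without CSIT, every randomized online policy satisfies $\eta^{\mathcal A}_{\rm ad}=\Omega(d\ln(eN/d))$.
\end{theorem}

\pf By Theorem \ref{thm:lb}, we may assume that $N\ge16d$. Put $u_0=\sqrt{Nd}\ge4d$ and $k=\lfloor d\ln(N/d)/144\rfloor$. At the start of burst $b$, let $u$ be the number of users never served so far. If $u\ge u_0$, make a pass over exactly these users, and let $\delta_b$ be the fraction of them that get served. Otherwise set $\delta_b=0$. Every user not included in a pass gets a \Good{} channel in a separate step.

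When a pass is made, its expected number of successes is at most $u/d+20\le6u/d$. By Markov's inequality, $\sum_b\delta_b\le24k/d$ with probability at least $3/4$.

The event $\delta_b>7/8$ requires more than $7u/8-d\ge5u/8$ hits. The number of hits has conditional mean at most $u/2$ and variance at most $u/d$. By Chebyshev's inequality, the probability that some $\delta_b$ exceeds $7/8$ is at most $64k/(du_0)<1/4$.

Thus, with probability at least $1/2$, both $\sum_b\delta_b\le24k/d$ and $\max_b\delta_b\le7/8$ hold. Since $1-\delta\ge e^{-3\delta}$ on $[0,7/8]$, induction on the bursts then shows that at least $Ne^{-72k/d}\ge u_0$ users remain unserved. Apply \eqref{eq:burst} with $q=1/2$. \done

\begin{theorem}\label{thm:lbcsit}
With CSIT and $N\ge16$, every randomized online policy satisfies
\[
\eta^{\mathcal A}=\Omega\Big(\min\Big\{d+\ln\ln N,\ \frac{\ln N}{\ln\ln N}\Big\}\Big)
\qquad\text{and}\qquad\eta^{\mathcal A}_{\rm ad}\ge\lfloor\log_2N\rfloor+1.
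\]
In particular, every deterministic policy has ratio at least $\lfloor\log_2N\rfloor+1$.
\end{theorem}

\pf For $2\le D\le d$, place $D^k$ users at the leaves of a complete $D$-ary tournament bracket. Burst $b$ plays the matches at height $b$, one per slot. In a match, its $D$ contestants are in cell 1 and are the only users with \Good{} channels. We may assume that the policy serves one of them. Afterwards, the contestant from a uniformly random child of the match advances.

At the end of the burst, every user that did not just advance gets a \Good{} channel in a separate slot. An offline schedule serves everybody by choosing the advancing contestant in each match. Call a match a \emph{hit} if the policy serves the advancing contestant. The hits are independent and have probability $1/D$. The champion is never served unless one of its $k$ matches is a hit.

Which match at height $b$ involves the champion depends only on the random choices in later bursts. That match is thus a hit with probability $1/D$, and the champion is unserved with probability at least $1-k/D$. Take $D=2k$, where $k$ is the largest integer with $2k\le d$ and $(2k)^k\le N$. Then \eqref{eq:burst} gives $\eta^{\mathcal A}=\Omega(\min\{d,\ln N/\ln\ln N\})$.

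Next take $D=2$. A tournament has no hits with probability $2^{-(2^k-1)}$, the probability that also appears in \cite{OCS}. Let $k$ be the largest integer with $2^k2^{2^k}\le N$, and play $2^{2^k}$ disjoint tournaments in the same bursts. With probability at least $1/2$, one of them has no hits. Hence $\eta^{\mathcal A}=\Omega(\ln\ln N)$. Together, the two bounds prove the first claim.

Finally, an adaptive adversary takes $D=2$ and $k=\lfloor\log_2N\rfloor$, and always advances the contestant that was not served. Then \eqref{eq:burst} holds with $q=1$. \done

\end{document}
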